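# Two-Sided Projections Match the SVD: Optimal Unbiased Low-Rank Gradient Estimation Without Seeing the Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minibatch gradient can be reduced to low rank either by computing its singular value decomposition (SVD) or by projecting it onto directions chosen in advance. Li et al. (2026a) found the best one-sided projection when the second moment of the gradient is known. We determine how much is lost by choosing the directions in advance. Consider an $m\times n$ layer with $m\ge n$, batch size $b$, and per-example gradients of bounded kurtosis. We construct a linear unbiased estimator from $O((1+n/b)r)$ row and column projections. With any prescribed constant probability over a pilot sample of three minibatches, its mean squared error is no larger than that of *every* unbiased estimator of rank $r$, including those that compute the SVD of the current gradient. No covariance information or spectral gap is needed, and there is no logarithmic loss. The factor $n/b$ is necessary for linear estimators. One-sided projections can require rank $n$ when $r=2$, at every batch size. The proof rests on a leave-one-out inequality for sums of matrices with random phases.

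**Keywords:** large language model training, unbiased gradient estimation, low-rank matrix, two-sided projection

## 1. Introduction

The weights of a large language model (LLM) are large matrices, and their minibatch gradients are often close to low rank (Zhao et al. 2024). There are two ways to use this fact without introducing bias. The first forms the gradient $G$, computes its SVD, and samples singular components. This attains the least possible variance at a given rank (Benzing et al. 2019), but it needs the full gradient and a new decomposition at every step. The second selects a few directions before the minibatch arrives and differentiates only along them. The resulting estimator is linear in $G$, so its projections can be accumulated across examples and machines.

Li et al. (2026a) treat the choice of directions as an optimization problem. Among unbiased estimators $GVV^\top$, they find the distribution of $V$ with the least mean squared error (MSE). Their solution uses the eigendecomposition of $\Sigma=\mathbb E[G^\top G]$, and it is accurate when $\Sigma$ is close to low rank.

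This leaves a gap between the observation and the guarantee. The matrix $\Sigma$ can have full rank and a nearly flat spectrum even when every realization of $G$ has rank two. Measured singular subspaces are also unstable. Thomas (2026) reports that only about 39 of the leading 128 directions are reproduced across two minibatches at the same parameter value. It is therefore unclear whether low-rank gradients are of any use to a projection that is chosen without seeing them.

We show that they are, provided the projection acts on both sides. Once the batch size is comparable to the layer width, choosing the directions in advance costs only a constant factor in rank, relative to the best of all unbiased estimators. The underlying reason is that a sum of many independent matrices can be close to low rank only if it concentrates on a few fixed row directions together with a few fixed column directions. Its singular vectors may change from batch to batch while these directions stay fixed, and a small pilot sample reveals them.

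Our contributions are as follows.

- We give a linear unbiased estimator of rank $O((1+n/b)r)$ that matches the best unbiased estimator of rank $r$ on every instance with bounded kurtosis (Theorem 2). Its only tuning parameter is the rank budget.
- We prove that one-sided projections cannot give this guarantee and that the dependence on $n/b$ is optimal (Theorem 3).
- We prove that stale two-sided subspaces are within a constant factor of a fresh truncated SVD, and we bound the error when only a few directions are stored (Theorem 4).
- We remove both the kurtosis assumption and the factor $n/b$ by a correction applied to each example separately (Theorem 5).

Section 2 reviews related work and Section 3 defines the benchmark. Section 4 presents the estimator and Section 5 establishes its optimality. Section 6 treats Gaussian gradients and two examples, and Section 7 concludes. The Appendix contains the proofs.

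## 2. Literature Review

Three lines of research are relevant.

**Unbiased low-rank approximation.** Wang et al. (2018) sample singular components to compress gradients. Benzing et al. (2019) determine the least variance of an unbiased rank-$r$ approximation of a given matrix, and Barnes et al. (2025) show that sampling singular components attains it. These results supply our benchmark. Epperly (2025) gives an unbiased randomized SVD that uses adaptive products with the target matrix. The two-sided sketches of Clarkson and Woodruff (2009) and Tropp et al. (2017) are chosen in advance, but their reconstructions are nonlinear and generally biased.

Debiasing a truncated SVD by an isotropic sketch of the residual does not reach the benchmark. For singular values $1/j$ and $r\ll n$, it has variance of order $n/r^2$, whereas the optimum is $O(\log^2 n/r)$.

**Subspace methods for LLM training.** GaLore reuses singular vectors of an earlier gradient (Zhao et al. 2024), and He et al. (2024) show that gradient noise can defeat this choice. The closest work is Li et al. (2026a). Bakong et al. (2026) derive optimal unbiased sketches for vector–Jacobian products, and Li et al. (2026b) combine principal and random subspaces to compress activations. These designs project on one side and use spectral information about the object being compressed. Our bases are eigenvectors of left and right Gram matrices, as in Shampoo (Gupta et al. 2018). The row-plus-column geometry is that of dynamical low-rank approximation (Koch and Lubich 2007). To our knowledge, no earlier estimator with projections fixed in advance was known to match the SVD benchmark.

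**Sums of random matrices.** Flanders (1962) describes linear spaces of matrices of bounded rank. The noncommutative Khintchine inequalities split a random matrix series into row and column parts (Lust-Piquard and Pisier 1991, Haagerup and Musat 2007, Pisier and Ricard 2017, Cadilhac 2018). They motivated our construction, since the quantity $\operatorname{tr}\Sigma^{1/2}$ in Li et al. (2026a) is the column norm in the $L_1$ inequality. Lemma 2 is a tool of this type, which we prove by operator scaling (Gurvits 2004) and a standard fourth-moment argument.

Such inequalities give the existence of good directions. Lemma 1 is what allows us to find them from a pilot. It is a two-sided counterpart of the leave-one-out leverage argument of Cohen et al. (2015), and its proof is a matrix version of an area inequality of Dufresnoy (1941).

**Notations.** The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$. We write $\|A\|_F$ and $\|A\|_*$ for the Frobenius and nuclear norms, $\bar A$ for the entrywise conjugate, and $A^*$ for the adjoint. The letter $C$ denotes universal constants. We use two soft ranks,
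$$
h(A)=\sum_j\min\{s_j(A)^2,1\},\qquad d(A)=\sum_j\frac{s_j(A)^2}{1+s_j(A)^2}.
$$
They satisfy $d\le h\le 2d$, and neither increases when $A$ is multiplied by a contraction. The Eckart–Young theorem gives
$$
h(A)=\min_B\{\operatorname{rank}B+\|A-B\|_F^2\}.\tag{1}
$$
Hence $h(A+B)\le 2h(A)+2h(B)$, and $h$ is subadditive under concatenation of matrices.

## 3. Problem Formulation: The Best Unbiased Low-Rank Estimator

Fix a parameter block $\Theta\in\mathbb R^{m\times n}$. After transposing if necessary, $m\ge n$. The minibatch gradient is
$$
G=x_1+\cdots+x_b,
$$
where the $x_i$ are independent copies of a square-integrable real random matrix $x$. The factor $1/b$ is absorbed into $x$. This covers both infinitesimal perturbation analysis (IPA) and likelihood ratio (LR) gradients.

Let $g=\mathbb EG$. If $\mathbb E[\hat G\mid G]=G$, then
$$
\mathbb E\|\hat G-g\|_F^2=\mathbb E\|G-g\|_F^2+\mathbb E\|\hat G-G\|_F^2 .
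$$
Only the last term depends on the estimator, and we refer to it as the MSE.

**Definition 1.** For $r\ge1$,
$$
\mathrm{OPT}_r=\inf\big\{\mathbb E\|\hat G-G\|_F^2:\ \mathbb E[\hat G\mid G]=G,\ \ \mathbb E\operatorname{rank}\hat G\le r\big\}.
$$

The competing estimators may know the distribution, inspect every example, and perform any computation. They may also spend more rank on some minibatches than on others. We describe the spectrum of $G$ through
$$
D(\lambda)=\mathbb E\,h(G/\lambda),\qquad \rho(\tau)=\mathbb E\sum_j\min\{s_j(G)/\tau,1\}.
$$
The next bound is a Lagrangian form of the duality argument of Benzing et al. (2019).

**Proposition 1.** *For every $\tau>0$, $\ \tau^2\rho(\tau)\le\mathrm{OPT}_r+\tau^2r$.*

Let $\Delta=x-x'$ denote the difference of two independent copies of $x$. Our linear estimator is analyzed under one moment condition.

**Assumption 1.** There is a $\kappa\ge1$ such that $\mathbb E\langle A,\Delta\rangle^4\le\kappa\,(\mathbb E\langle A,\Delta\rangle^2)^2$ for all $A\in\mathbb R^{m\times n}$.

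If every linear functional of $x$ has kurtosis at most $\kappa_0$, one may take $\kappa=(\kappa_0+3)/2$. The mean and covariance of $x$ are unrestricted.

**Example 1 (A rank-two gradient with a full-rank second moment).** Let $m=n$ and $\xi\sim\mathcal N(0,I_n)$. Let $x$ equal $e_1\xi^\top$ or $\xi e_1^\top$ according to a fair coin. Each linear functional of $x$ is an equal mixture of two centered Gaussians, so $\kappa_0=6$. Every $G$ has rank at most two, and hence $\mathrm{OPT}_2=0$. However, $\Sigma=\frac b2(I_n+ne_1e_1^\top)$ spreads half of its trace evenly over all directions.

## 4. Two-Sided Low-Rank Gradient Estimation

### 4.1. The Pilot

Draw one minibatch gradient $G^0$, differences $\Delta_1,\dots,\Delta_{b-1}$, and phases $\omega_1,\dots,\omega_{b-1}$ uniform on the unit circle, all independently. Set
$$
Z=\sum_{i=1}^{b-1}\omega_i\Delta_i .
$$
This uses $3b-2$ examples. The real and imaginary parts of $Z$ are ordinary gradients with per-example weights. Form the real positive semidefinite matrices
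$$
S_L=G^0G^{0\top}+ZZ^*+\bar Z\bar Z^*,\qquad S_R=G^{0\top}G^0+Z^*Z+\bar Z^*\bar Z,\tag{2}
$$
and diagonalize them as $S_L=\sum_{i\le m}\alpha_i^2u_iu_i^\top$ and $S_R=\sum_{j\le n}\beta_j^2v_jv_j^\top$, with $\alpha_i,\beta_j\ge0$.

From now on $G$ denotes a fresh gradient, independent of the pilot, and $\mathbb E_0$ denotes expectation conditional on the pilot.

### 4.2. Design of the Estimator

In the bases $(u_i)$ and $(v_j)$, we observe a few complete rows and a few complete columns of $G$. Each observed entry is divided by its probability of being observed, following Horvitz and Thompson (1952).

**Algorithm 1 (Two-sided sampler).** The input is the pilot and an integer rank budget $R\ge4$. If $R\ge n$, return $G$. Otherwise proceed as follows.

1. Set
$$
\hat\tau=\inf\Big\{t>0:\ \sum_i\min\{\alpha_i/t,1\}+\sum_j\min\{\beta_j/t,1\}\le R/4\Big\}.
$$
2. Set $p_i=\min\{\alpha_i/\hat\tau,1\}$ and $q_j=\max\{\min\{\beta_j/\hat\tau,1\},\,R/(4n)\}$. If $\hat\tau=0$, use the limits as $t\downarrow0$.
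3. Draw independent sets $\mathcal I\subseteq[m]$ and $\mathcal J\subseteq[n]$ with inclusion probabilities $p_i$ and $q_j$ by systematic sampling (Madow 1949). That is, place intervals of these lengths end to end and select those met by a uniformly shifted integer lattice.
4. Compute $u_i^\top G$ for $i\in\mathcal I$ and $Gv_j$ for $j\in\mathcal J$. With $\pi_{ij}=1-(1-p_i)(1-q_j)$, return
$$
\hat G=\sum_{(i,j):\ i\in\mathcal I\text{ or }j\in\mathcal J}\frac{u_i^\top Gv_j}{\pi_{ij}}\,u_iv_j^\top .\tag{3}
$$

Let $U$ and $V$ collect the selected vectors. Step 4 needs only $GV$ and $U^\top G$. These are the IPA or LR derivatives with respect to $B$ and $B'$, at zero, under the reparameterization $\Theta+BV^\top+UB'$. The matrix $G$ is never formed.

**Theorem 1 (Unbiasedness).** *For every pilot and every $G$, the estimator (3) is linear in $G$, has rank at most $|\mathcal I|+|\mathcal J|\le R$, and has mean $G$ over $(\mathcal I,\mathcal J)$. Moreover,*
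$$
\mathbb E_0\|\hat G-G\|_F^2=\sum_{i,j}\Big(\frac1{\pi_{ij}}-1\Big)\,\mathbb E_0(u_i^\top Gv_j)^2 .\tag{4}
$$

## 5. Optimality of the Two-Sided Estimator

### 5.1. What the Pilot Reveals About the Next Minibatch

For a complex matrix $A$, write $X_A=(I+AA^*)^{-1}$ and $Y_A=(I+A^*A)^{-1}$. The map $B\mapsto X_A^{1/2}BY_A^{1/2}$ suppresses the large singular directions of $A$ on both sides. The following inequality is the central tool.

**Lemma 1 (Two-sided leave-one-out inequality).** *Let $B_1,\dots,B_b$ be complex $m\times n$ matrices and let $\omega_1,\dots,\omega_b$ be independent uniform phases. Put $H=\sum_i\omega_iB_i$ and $H_i=H-\omega_iB_i$. Then*
$$
\sum_{i=1}^b\mathbb E\,d\big(X_{H_i}^{1/2}B_iY_{H_i}^{1/2}\big)\le\mathbb E\,d(H).
$$

Each term on the left measures the part of one summand that is missed by the singular directions of the sum of the others. The total is at most the soft rank of the whole sum. For identically distributed summands, this controls a summand that the pilot has not seen.

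The next lemma shows that introducing phases increases the soft rank by at most a constant factor.

**Lemma 2.** *Let $B_1,\dots,B_b$ be real $m\times n$ matrices and let $\varepsilon_i$ be independent uniform signs. There are orthogonal projections $P,P'$ such that*
$$
\operatorname{rank}P+\operatorname{rank}P'+\sum_i\|(I-P)B_i(I-P')\|_F^2\le8\,\mathbb E\,d\Big(\sum_i\varepsilon_iB_i\Big).
$$

For $\lambda>0$, define
$$
\Pi_\lambda=\sum_{\alpha_i\le\lambda}u_iu_i^\top,\qquad \Pi'_\lambda=\sum_{\beta_j\le\lambda}v_jv_j^\top,\qquad
N(\lambda)=\sum_i\min\Big\{\frac{\alpha_i^2}{\lambda^2},1\Big\}+\sum_j\min\Big\{\frac{\beta_j^2}{\lambda^2},1\Big\}.
$$
Together, these two projections remove at most $N(\lambda)$ directions.

**Proposition 2.** *Fix $\lambda>0$.*

*(a) For $\Delta$ independent of the pilot,*
$$
\mathbb EN(\lambda)\le130D(\lambda),\qquad b\,\mathbb E\,h(\Pi_\lambda\Delta\Pi'_\lambda/\lambda)\le256D(\lambda).
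$$
*Both bounds also hold if $G^0$ is omitted from (2).*

*(b) Under Assumption 1, there is an event $\mathcal E_\lambda$ determined by the pilot such that*
$$
\Pr(\mathcal E_\lambda^c)\le\frac{64\kappa D(\lambda)}b,\qquad
\mathbb E\big[\|\Pi_\lambda G\Pi'_\lambda\|_F^2\,\mathbf 1_{\mathcal E_\lambda}\big]\le516\lambda^2D(\lambda).
$$

These bounds do not depend on the sizes of the singular values above $\lambda$. This allows a comparison with $\mathrm{OPT}_r$ even when it is far smaller than $\mathbb E\|G\|_F^2$.

### 5.2. Matching the Best Unbiased Estimator

Summing Proposition 2 over scales gives our main result.

**Theorem 2 (Instance optimality).** *There is a universal constant $C$ with the following property. Suppose that Assumption 1 holds, $r\ge1$, $\delta\in(0,1)$, and*
$$
R\ \ge\ \frac C{\delta^2}\Big(1+\frac{\kappa n}b\Big)\,r .
$$
*Then, with probability at least $1-\delta$ over the pilot, Algorithm 1 satisfies*
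$$
\mathbb E_0\|\hat G-G\|_F^2\ \le\ \mathrm{OPT}_r .
$$

The algorithm does not know $r$, $\kappa$, $\delta$, or the distribution of $x$. When $b\ge\kappa n$, the rank overhead depends only on $\delta$. The constant in our proof is very large ($C=10^9$ suffices), and we have not optimized it. Section 6 gives a related Gaussian bound with a moderate constant.

The next theorem shows that the use of both sides and the term $n/b$ are necessary.

**Theorem 3 (Lower bounds).**

*(a) In Example 1, let $P$ be a random $n\times n$ matrix, independent of $G$, with $\mathbb EP=I$ and rank at most $R$. For every $b$, both $GP$ and $PG$ have MSE at least*
$$
\frac12\Big(\frac nR-1\Big)\mathbb E\|G\|_F^2,
$$
*although $\mathrm{OPT}_2=0$.*

*(b) For all $m\ge n$ and $1\le r\le b$, there is an instance with $\kappa=6$ for which the following holds. Let $\mathcal L$ be a random linear map on $\mathbb R^{m\times n}$, independent of $G$, whose mean is the identity and whose image has dimension at most $R(m+n)$. If $\mathbb E\|\mathcal L(G)-G\|_F^2\le\mathrm{OPT}_r$, then $R\ge rn/(2b)$.*

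Part (a) applies to the optimal strongly unbiased projector of Li et al. (2026a), even with $\Sigma$ known exactly. Part (b) covers every linear function of $R$ row and column projections. It also covers every linear map whose values all have rank at most $R$, since such matrices form a set of dimension at most $R(m+n)$.

### 5.3. Lazy Updates and Limited Storage

Lazy updates keep one subspace fixed for many steps. To obtain such a subspace, retain the $k$ largest of the $m+n$ numbers $\alpha_i,\beta_j$, and let $U_0,V_0$ contain the corresponding eigenvectors. Training in $\Theta+BV_0^\top+U_0B'$ misses exactly the component $(I-U_0U_0^\top)G(I-V_0V_0^\top)$ of the gradient.

We compare this component with the error of a fresh truncated SVD,
$$
\mathrm{Tail}_{r_0}=\mathbb E\sum_{j>r_0}s_j(G)^2 .
$$

**Theorem 4 (Stale subspaces).** *Suppose that Assumption 1 holds. Let $r_0\ge1$ be an integer, $\delta\in(0,1)$, $k\ge Cr_0/\delta$, and $b\ge C\kappa r_0/\delta$.*

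*(a) With probability at least $1-\delta$ over the pilot,*
$$
\mathbb E_0\|(I-U_0U_0^\top)G(I-V_0V_0^\top)\|_F^2\le\frac C\delta\,\mathrm{Tail}_{r_0}.
$$

*(b) Run Algorithm 1 with the discarded $\alpha_i,\beta_j$ set to zero and with $R$ as in Theorem 2. The design can be stored in $O(k(m+n))$ numbers, and with probability at least $1-2\delta$,*
$$
\mathbb E_0\|\hat G-G\|_F^2\le\mathrm{OPT}_r+\frac{4Cn}{\delta R}\,\mathrm{Tail}_{r_0}.
$$

Part (a) requires no spectral gap and makes no claim that singular vectors repeat. It is therefore consistent with the measurements of Thomas (2026).

**Remark 1 (Reuse and cost).** One pilot serves any number of fresh minibatches. Suppose that at a later parameter value the gradient $G'$ satisfies $\mathbb E\langle A,G'\rangle^2\le\gamma\,\mathbb E\langle A,G\rangle^2$ for all $A$. The errors in Theorems 2 and 4 are nonnegative combinations of such terms, so the bounds hold for $G'$ with an extra factor $\gamma$. Unbiasedness holds at every parameter value, provided $(\mathcal I,\mathcal J)$ is drawn afresh.

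The pilot itself forms three full matrices. The untruncated design stores two dense bases, where the instance-dependent sampler of Li et al. (2026a) stores one. Computing $U^\top G$ uses the layer inputs, so we claim no saving in activation memory.

### 5.4. Removing the Moment and Batch-Size Conditions

The obstruction in Theorem 3(b) comes from individual examples that point in new directions. Proposition 2(a) limits their total rank, so they can be compressed separately.

Let $\mathcal S(A)$ keep the $j$th singular component of $A$ independently with probability $\min\{s_j(A)/\tau,1\}$ and divide it by that probability. Let $\mathcal S_0,\dots,\mathcal S_b$ be independent copies of this operation. Write $G^0=\sum_ix_i^0$ and $\tilde\Delta_i=x_i-x_i^0$. We consider
$$
\hat G=\mathcal S_0(G^0)+\sum_{i=1}^b\Big[\mathcal L\big(y(\tilde\Delta_i)\big)+\mathcal S_i\big(\tilde\Delta_i-y(\tilde\Delta_i)\big)\Big].\tag{5}
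$$
Here $\mathcal L$ is a single map of the form (3), shared by all examples, and $y$ is a clipping map. Both are designed from $Z$ and $\tau$ alone, as specified in the proof.

**Theorem 5 (Arbitrary distributions).** *For every square-integrable $x$, all $b,r\ge1$, and every $\eta>\mathrm{OPT}_r$, there is a threshold $\tau$ for which (5) satisfies*
$$
\mathbb E[\hat G\mid G]=G,\qquad \mathbb E\operatorname{rank}\hat G\le Cr,\qquad \mathbb E\|\hat G-G\|_F^2\le\eta .
$$
*If the examples have rank one, every SVD involving fresh data is of a matrix of rank at most two.*

## 6. Gaussian Gradients and Worked Examples

### 6.1. An Explicit Constant

For Gaussian gradients, the analogue of Lemma 1 is an identity, and three ordinary gradients suffice as a pilot.

**Theorem 6.** *Let $G$ be Gaussian with arbitrary mean and covariance, and let $\nu=\mathbb E\|G\|_*$. From independent copies $G_1,G_2,G_3$, form $S_L=\sum_lG_lG_l^\top$ and $S_R=\sum_lG_l^\top G_l$. Fix $\tau>0$ and use (3) with $p_i=\min\{\alpha_i/\tau,1\}$ and $q_j=\min\{\beta_j/\tau,1\}$. Then $\mathbb E[\hat G\mid G]=G$ almost surely, and*
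$$
\mathbb E\operatorname{rank}\hat G\le6\nu/\tau,\qquad \mathbb E\|\hat G-G\|_F^2\le3.65\,\tau\nu .
$$

The product of expected rank and MSE is thus at most $22\nu^2$. For comparison, every unbiased estimator satisfies
$$
\nu^2\le(\mathbb E\|\hat G\|_*)^2\le\mathbb E\operatorname{rank}\hat G\cdot\mathbb E\|\hat G\|_F^2 .
$$
At expected rank $22r$, our second moment $\mathbb E\|\hat G\|_F^2$ is therefore at most twice the best possible at rank $r$.

### 6.2. Two Examples

**Rank-two gradients.** In Example 1, $S_L$ and $S_R$ have rank at most four. With $R=32<n$, we get $\hat\tau=0$, so both ranges are observed completely. If $G^0$ contains examples of both types, which has probability $1-2^{1-b}$, both ranges almost surely contain $e_1$. Then $\hat G=G$ for every fresh minibatch. The best one-sided projection of the same rank has MSE at least $\frac12(n/32-1)\mathbb E\|G\|_F^2$.

**Power-law gradients.** Let $G=\Lambda\Gamma+\Gamma'\Lambda$, where $\Lambda=\operatorname{diag}(1,\frac12,\dots,\frac1n)$ and $\Gamma,\Gamma'$ have independent $\mathcal N(0,1/n)$ entries. Summing the norms of the rows of the first term and the columns of the second gives $\nu\le2(1+\log n)$. Theorem 6 yields MSE at most $88(1+\log n)^2/R$ at expected rank $R$. Since $\mathbb EG^\top G\succeq I/n$ and $\mathbb EGG^\top\succeq I/n$, the proof of Theorem 3(a) shows that every one-sided projection of rank $R$ has MSE at least $n/R-1$.

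## 7. Conclusion

The low rank of individual minibatch gradients is enough to design accurate projections before those gradients are seen. Under bounded kurtosis, a two-sided linear estimator matches every unbiased estimator with a rank overhead of order $1+n/b$, and the dependence on $n/b$ cannot be improved. Our guarantees concern a given gradient distribution and those whose second moments it dominates. How often the pilot must be refreshed during LLM training is an empirical question that we have not studied.

## Appendix

**Proof of Proposition 1.** Let $\hat G$ be feasible in Definition 1, with finite MSE. Take an SVD $G=\sum_{j\le n}s_ja_jc_j^\top$ and put $T=\sum_{j\le n}(\tau-s_j)_+a_jc_j^\top$. All $n$ singular values of $G+T$ are at least $\tau$. By the Eckart–Young theorem,
$$
\|\hat G-G-T\|_F^2\ge\tau^2(n-\operatorname{rank}\hat G).
$$
Since $T$ is a bounded function of $G$, we have $\mathbb E\langle\hat G-G,T\rangle=0$. Taking expectations gives
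$$
\mathbb E\|\hat G-G\|_F^2+\tau^2r\ \ge\ \mathbb E\sum_j\big[\tau^2-(\tau-s_j)_+^2\big]\ \ge\ \tau\,\mathbb E\sum_j\min\{s_j,\tau\}=\tau^2\rho(\tau).\qquad\square
$$

**Proof of Theorem 1.** The definition of $\hat\tau$ gives $\sum_ip_i+\sum_jq_j\le R/2$. Systematic sampling gives $|\mathcal I|\le\lceil\sum_ip_i\rceil$ and $|\mathcal J|\le\lceil\sum_jq_j\rceil$. Hence $|\mathcal I|+|\mathcal J|\le R/2+2\le R$. In the bases $(u_i),(v_j)$, the matrix $\hat G$ is supported on $|\mathcal I|$ rows and $|\mathcal J|$ columns, which bounds its rank.

By independence of the two sets, entry $(i,j)$ is observed with probability $\pi_{ij}>0$. Its estimate has mean $u_i^\top Gv_j$ and variance $(\pi_{ij}^{-1}-1)(u_i^\top Gv_j)^2$. Summing over entries gives (4). $\square$

**Proof of Lemma 1.** We first prove that, for fixed $A,B$ and a uniform phase $\omega$,
$$
\mathbb E\operatorname{tr}\big[Y_{A+\omega B}\,(A+\omega B)^*\,\omega B\big]\ \ge\ d\big(X_A^{1/2}BY_A^{1/2}\big).\tag{6}
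$$
The argument also shows that the left side is real. Write $X=X_A$ and $Y=Y_A$, and set
$$
F(z)=\begin{pmatrix}I_n\\A+zB\end{pmatrix}.
$$
We use the matrix Fejér–Riesz theorem (see Dritschel and Rovnyak 2010). It states that a matrix trigonometric polynomial that is positive definite on the unit circle equals $Q(z)^*Q(z)$ there, for a matrix polynomial $Q$ that is invertible on the closed unit disc.

Apply it to $F^*F$. The function
$$
\Psi(z)=F(z)Q(z)^{-1}=\sum_{l\ge0}\Psi_lz^l
$$
is analytic on a neighborhood of the closed disc, and $\Psi^*\Psi=I_n$ on the circle. Parseval's identity gives $\sum_l\Psi_l^*\Psi_l=I_n$.

On the circle, $(F^*F)^{-1}F^*=Q^{-1}\Psi^*$. Since $F'=\Psi'Q+\Psi Q'$, we obtain
$$
\operatorname{tr}\big[(F^*F)^{-1}F^*zF'\big]=\operatorname{tr}[\Psi^*z\Psi']+\operatorname{tr}[zQ^{-1}Q'].
$$
The left side is the integrand in (6). The last term is analytic and vanishes at zero, so its average over the circle is zero. Therefore the left side of (6) equals
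$$
\sum_{l\ge1}l\,\|\Psi_l\|_F^2\ \ge\ n-\|\Psi_0\|_F^2.\tag{7}
$$

To bound $\|\Psi_0\|_F$, let $M=X^{1/2}\begin{pmatrix}-A&I_m\end{pmatrix}$ and $Q_0=Q(0)$. Then $MM^*=I_m$ and $MF(z)=zX^{1/2}B$. Comparing coefficients of $z$ gives $M\Psi_1=X^{1/2}BQ_0^{-1}$. Also $\Psi_0^*\Psi_0=(Q_0^{-1})^*Y^{-1}Q_0^{-1}$. Since $M^*M\preceq I$,
$$
I_n\succeq\Psi_0^*\Psi_0+\Psi_1^*M^*M\Psi_1=(Q_0^{-1})^*\big(Y^{-1}+B^*XB\big)Q_0^{-1}.
$$
Thus $Q_0^*Q_0\succeq Y^{-1}+B^*XB$, and
$$
\|\Psi_0\|_F^2=\operatorname{tr}\big[Y^{-1}(Q_0^*Q_0)^{-1}\big]\le\operatorname{tr}\big[(I+Y^{1/2}B^*XBY^{1/2})^{-1}\big]=n-d(X^{1/2}BY^{1/2}).
$$
Together with (7), this proves (6).

Now apply (6) with $A=H_i$ and $B=B_i$, conditionally on the other phases, and sum over $i$. The left sides add up to $\mathbb E\operatorname{tr}[Y_HH^*H]=\mathbb E\,d(H)$. $\square$

**Proof of Lemma 2.** Minimize
$$
\sum_i\operatorname{tr}(WB_iW'B_i^\top)-\log\det W-\log\det W'
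$$
over $0\prec W\preceq I_m$ and $0\prec W'\preceq I_n$. All terms are nonnegative and the sublevel sets are compact, so a minimizer exists.

Put $M=\sum_iB_iW'B_i^\top$. With $W'$ fixed, the objective is strictly convex in $W$, and its minimizer is $W=\varphi(M)$ with $\varphi(t)=1/\max\{t,1\}$. Indeed, the gradient there is $-(I-M)_+$, and every feasible $\tilde W$ satisfies
$$
\langle-(I-M)_+,\tilde W-W\rangle=\langle(I-M)_+,I-\tilde W\rangle\ge0 .
$$
Let $P$ be the spectral projection of $M$ for $(1,\infty)$, and set $A_i=W^{1/2}B_iW'^{1/2}$. Then $\sum_iA_iA_i^\top=M\varphi(M)\preceq I$, and this matrix is the identity on the range of $P$. The matrix $W$ is the identity on the range of $I-P$. The same argument for $W'$ gives a projection $P'$ with the corresponding properties, and $\sum_iA_i^\top A_i\preceq I$.

Let $T=\sum_i\|A_i\|_F^2$. These properties imply
$$
\operatorname{rank}P+\sum_i\|(I-P)A_i\|_F^2=T,\qquad\operatorname{rank}P'\le T,\qquad(I-P)B_i(I-P')=(I-P)A_i(I-P').
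$$
Hence the left side of the lemma is at most $2T$.

For $S=\sum_i\varepsilon_iA_i$ we have $\mathbb E\operatorname{tr}(S^\top S)=T$ and
$$
\mathbb E\operatorname{tr}\big[(S^\top S)^2\big]=\operatorname{tr}\Big[\Big(\sum_iA_i^\top A_i\Big)^2\Big]+\sum_{i\ne j}\Big(\|A_i^\top A_j\|_F^2+\operatorname{tr}\big[(A_i^\top A_j)^2\big]\Big)\le3T.
$$
Here we used $\sum_{i,j}\|A_i^\top A_j\|_F^2=\operatorname{tr}[(\sum_iA_iA_i^\top)^2]\le T$. By Cauchy–Schwarz,
$$
T^2\le\mathbb E\,d(S)\cdot\mathbb E\sum_js_j(S)^2\big(1+s_j(S)^2\big)\le4T\,\mathbb E\,d(S).
$$
Finally, $d(S)\le d(\sum_i\varepsilon_iB_i)$ because $W$ and $W'$ are contractions. Thus $2T\le8\,\mathbb E\,d(\sum_i\varepsilon_iB_i)$. $\square$

**Proof of Proposition 2.** After dividing all gradients by $\lambda$, we may take $\lambda=1$. Write $D,\Pi,\Pi'$ for the corresponding quantities. Let $Z_+=Z+\omega_b\Delta_b$ include one more independent term.

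Apply Lemma 2 conditionally on $\Delta_1,\dots,\Delta_b$. The matrix $Z-(I-P)Z(I-P')$ has rank at most $\operatorname{rank}P+\operatorname{rank}P'$, and likewise for $Z_+$. Equation (1) and orthogonality of the phases give
$$
\max\{\mathbb Eh(Z),\mathbb Eh(Z_+)\}\le8\,\mathbb E\,h\Big(\sum_{i\le b}\varepsilon_i\Delta_i\Big)=8\,\mathbb E\,h(G-G^0)\le32D.\tag{8}
$$
The equality uses the symmetry of $\Delta$.

Define $\mathcal B(A)=X_Z^{1/2}AY_Z^{1/2}$, a linear map that depends only on $Z$. Lemma 1, applied conditionally to $Z_+$, and exchangeability give
$$
b\,\mathbb E\,d(\mathcal B(\Delta))\le\mathbb E\,d(Z_+)\le32D.\tag{9}
$$
Since $S_L\succeq ZZ^*$, we have $\Pi\preceq2(I+S_L)^{-1}\preceq2X_Z$. Similarly, $\Pi'\preceq2Y_Z$. Thus $\Pi X_Z^{-1/2}$ and $Y_Z^{-1/2}\Pi'$ have operator norm at most $\sqrt2$, and
$$
s_j(\Pi A\Pi')\le2s_j(\mathcal B(A))\quad\text{for all }A\text{ and }j.\tag{10}
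$$

*(a)* Apart from zeros, the $\alpha_i$ and the $\beta_j$ are the singular values of the horizontal and vertical concatenations of $G^0,Z,\bar Z$. Hence $N(1)\le2h(G^0)+4h(Z)$, and (8) gives $\mathbb EN(1)\le130D$. By (10), $h(\Pi\Delta\Pi')\le8d(\mathcal B(\Delta))$, so (9) gives the second bound. Both arguments remain valid without $G^0$.

*(b)* Let $\ell=\|\mathcal B(\Delta)\|_F^2$ and $a=\mathbb E[\ell\mid Z]$. Given $Z$, the variable $\ell$ is a sum of squares of real linear functionals of $\Delta$. Assumption 1 and Minkowski's inequality give $\mathbb E[\ell^2\mid Z]\le\kappa a^2$. Since $d(\mathcal B(\Delta))\ge\ell/(1+\ell)$, Cauchy–Schwarz gives
$$
a^2\le\mathbb E[d(\mathcal B(\Delta))\mid Z]\,(a+\kappa a^2).
$$
By (9), $\mathbb E[a/(1+\kappa a)]\le32D/b$.

Let $\mathcal E=\{a\le1/\kappa\}$. The ratio $a/(1+\kappa a)$ is at least $a/2$ on $\mathcal E$ and at least $1/(2\kappa)$ off it. Therefore
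$$
\Pr(\mathcal E^c)\le64\kappa D/b,\qquad\mathbb E[b\,a\,\mathbf 1_{\mathcal E}]\le64D.
$$

The matrix $G-G^0$ is a sum of $b$ independent centered copies of $\Delta$ and is independent of $Z$. Hence $\mathbb E[\|\mathcal B(G-G^0)\|_F^2\mid Z]=ba$. Also $\Pi\preceq2X_{G^0}$, so $\|\Pi G^0\Pi'\|_F^2\le2d(G^0)$. By (10),
$$
\|\Pi G\Pi'\|_F^2\le2\|\Pi G^0\Pi'\|_F^2+2\|\Pi(G-G^0)\Pi'\|_F^2\le4d(G^0)+8\|\mathcal B(G-G^0)\|_F^2 .
$$
The event $\mathcal E$ depends only on $Z$. Multiplying by its indicator and taking expectations gives $4D+512D$. $\square$

**Proof of Theorem 2.** We may assume $R<n$. Fix $\eta>\mathrm{OPT}_r$ and put
$$
\tau_0=\sqrt{\eta/r},\qquad\theta=\delta/40000,\qquad\tau=\theta\tau_0 .
$$
Proposition 1 gives $\rho(\tau_0)\le2r$. Since $\rho(\theta\tau_0)\le\rho(\tau_0)/\theta$,
$$
\rho(\tau)\le2r/\theta,\qquad\tau^2\rho(\tau)\le2\theta\eta.\tag{11}
$$

Let $\lambda_l=4^{-l}\tau$. For every $s\ge0$,
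$$
\tfrac14\min\{s/\tau,1\}\le\sum_{l\ge0}4^{-l}\min\{s^2/\lambda_l^2,1\}\le3\min\{s/\tau,1\}.\tag{12}
$$
For $s>0$, the lower bound follows from the first term with $\lambda_l\le s$. The upper bound follows by summing the two geometric series over $\lambda_l\le s$ and $\lambda_l>s$. In particular,
$$
\sum_{l\ge0}4^{-l}D(\lambda_l)\le3\rho(\tau).\tag{13}
$$

*Step 1: The threshold is small enough.* By (12), Proposition 2(a), and (13),
$$
\mathbb E\Big[\sum_i\min\{\alpha_i/\tau,1\}+\sum_j\min\{\beta_j/\tau,1\}\Big]\le4\sum_l4^{-l}\,\mathbb EN(\lambda_l)\le1560\rho(\tau).\tag{14}
$$
Markov's inequality gives $\Pr(\hat\tau>\tau)\le6240\rho(\tau)/R$.

*Step 2: The pilot is accurate at all relevant scales.* Let $K$ be the least integer with $4^{-K}\le R/(4n)$. Then $K\ge1$ and $4^K\le16n/R$. Put $\mathcal E=\bigcap_{l=0}^K\mathcal E_{\lambda_l}$. Proposition 2(b) and (13) give
$$
\Pr(\mathcal E^c)\le\frac{64\kappa}b\,4^K\sum_{l=0}^K4^{-l}D(\lambda_l)\le3072\,\frac{\kappa n}b\cdot\frac{\rho(\tau)}R .
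$$

*Step 3: The variance.* Suppose that $\hat\tau\le\tau$, and put $t_{ij}=\max\{\alpha_i,\beta_j\}$. Since $\pi_{ij}\ge\max\{p_i,q_j\}$,
$$
\pi_{ij}\ge\max\big\{\min\{t_{ij}/\tau,1\},\,4^{-K}\big\}.\tag{15}
$$
Entries with $t_{ij}>\tau$ contribute nothing to (4). For any other entry, define its *level* as the largest $l\le K$ with $t_{ij}\le\lambda_l$. By (15), an entry of level $l$ has $1/\pi_{ij}\le4^{l+1}$. It also belongs to the block $\Pi_{\lambda_l}G\Pi'_{\lambda_l}$. Therefore
$$
\mathbb E_0\|\hat G-G\|_F^2\le\mathcal V:=\sum_{l=0}^K4^{l+1}\,\mathbb E_0\|\Pi_{\lambda_l}G\Pi'_{\lambda_l}\|_F^2 .
$$
Proposition 2(b), (13), and (11) yield
$$
\mathbb E[\mathcal V\,\mathbf 1_{\mathcal E}]\le2064\,\tau^2\sum_l4^{-l}D(\lambda_l)\le6192\,\tau^2\rho(\tau)\le12384\,\theta\eta .
$$
Hence $\Pr(\{\mathcal V>\eta\}\cap\mathcal E)\le\delta/3$.

By (11), the failure probabilities in Steps 1 and 2 sum to at most
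$$
6240\Big(1+\frac{\kappa n}b\Big)\frac{80000\,r}{\delta R}\le\frac\delta2
$$
when $C=10^9$. Thus $\mathbb E_0\|\hat G-G\|_F^2\le\eta$ with probability at least $1-\delta$. The algorithm does not depend on $\eta$, so letting $\eta\downarrow\mathrm{OPT}_r$ completes the proof. $\square$

**Proof of Theorem 3.** A linear operator $T$ of rank at most $q$ satisfies $(\operatorname{tr}T)^2\le\|T\|_*^2\le q\|T\|_F^2$. If $T$ is random and its mean is the identity on a space of dimension $p$, Jensen's inequality gives
$$
\mathbb E\|T-I\|_F^2=\mathbb E\|T\|_F^2-p\ge p\,(p/q-1).\tag{16}
$$

*(a)* In Example 1, $\mathbb EG^\top G=\mathbb EGG^\top\succeq\frac b2I$ and $\mathbb E\|G\|_F^2=bn$. By independence, both MSEs are at least $\frac b2\mathbb E\|P-I\|_F^2$. Apply (16) with $p=n$ and $q=R$.

*(b)* Let $x=\zeta\xi^\top$, where $\zeta\in\mathbb R^m$ and $\xi\in\mathbb R^n$ are independent standard Gaussian vectors. Then $\mathbb E\langle A,x\rangle^2=\|A\|_F^2$ and $\mathbb E\langle A,x\rangle^4=3\,\mathbb E\|A\xi\|^4\le9\|A\|_F^4$. Thus Assumption 1 holds with $\kappa=6$.

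The entries of $G$ are centered and uncorrelated, with variance $b$. Apply (16) with $p=mn$ and $q=R(m+n)\le2Rm$ to get
$$
\mathbb E\|\mathcal L(G)-G\|_F^2\ge\Big(\frac n{2R}-1\Big)\mathbb E\|G\|_F^2 .
$$
On the other hand, $\operatorname{rank}G\le b$. The estimator that returns $(b/r)G$ with probability $r/b$, and zero otherwise, is feasible in Definition 1. Hence $\mathrm{OPT}_r\le(b/r-1)\mathbb E\|G\|_F^2$. Comparing the two bounds gives $R\ge rn/(2b)$. $\square$

**Proof of Theorem 4.** *(a)* Fix $\eta>\mathrm{Tail}_{r_0}$ and put $\lambda^2=\eta/r_0$. Then $D(\lambda)\le2r_0$. Proposition 2 gives
$$
\Pr(N(\lambda)>k)\le\frac{260r_0}k,\qquad\Pr(\mathcal E_\lambda^c)\le\frac{128\kappa r_0}b,\qquad\mathbb E\big[\|\Pi_\lambda G\Pi'_\lambda\|_F^2\mathbf 1_{\mathcal E_\lambda}\big]\le1032\eta .
$$
If $N(\lambda)\le k$, every $\alpha_i$ or $\beta_j$ above $\lambda$ is retained. In that case $I-U_0U_0^\top\preceq\Pi_\lambda$ and $I-V_0V_0^\top\preceq\Pi'_\lambda$. Markov's inequality and a union bound give the claim with $C=3096$ and with $\eta$ in place of $\mathrm{Tail}_{r_0}$. Now let $\eta\downarrow\mathrm{Tail}_{r_0}$.

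*(b)* Assume $R<n$. Truncation can only decrease $\hat\tau$, so Step 1 in the proof of Theorem 2 still applies. If at least one of $\alpha_i,\beta_j$ is retained, their maximum is unchanged, and (15) holds for that entry. These entries contribute at most $\mathcal V$ to (4). As in that proof, their contribution is at most $\mathrm{OPT}_r$ with probability at least $1-\delta$. The remaining entries form the residual in part (a) and have $1/\pi_{ij}\le4n/R$. A union bound gives the MSE estimate.

On each side, the sampling probabilities are constant over the discarded directions. Hence (4) is unchanged if those directions are replaced by any other orthonormal completion. A completion by Householder reflections takes $O(k(m+n))$ numbers. $\square$

**Proof of Theorem 5.** Fix $\tau>0$ and omit $G^0$ from (2). Let $\mathcal L$ be the map (3) with
$$
p_i=\min\{\alpha_i/\tau,1\},\qquad q_j=\max\{\min\{\beta_j/\tau,1\},1/n\}.
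$$
By (14), the expected rank of its output is at most $1560\rho(\tau)+1$. Choose $K\ge0$ with $4^{-K}\le1/n$, so that (15) holds. We use the scales and levels from the proof of Theorem 2, and abbreviate $\Pi_l=\Pi_{\lambda_l}$ and $\Pi'_l=\Pi'_{\lambda_l}$.

*The clipping map.* Given $A$, set $z_0=\Pi_0A\Pi'_0$. For $l=0,\dots,K$, let $o_l$ be the part of the SVD of $z_l$ with singular values above $\lambda_l$, and put
$$
w_l=z_l-o_l,\qquad z_{l+1}=\Pi_{l+1}w_l\Pi'_{l+1}.
$$
Define
$$
y(A)=A-\sum_{l=0}^Ko_l=(A-z_0)+\sum_{l<K}(w_l-z_{l+1})+w_K.\tag{17}
$$
The map $y$ is odd. Since $\operatorname{rank}z_{l+1}\le\operatorname{rank}z_l-\operatorname{rank}o_l$, every $z_l$ and the matrix $A-y(A)$ have rank at most $\operatorname{rank}A$. This proves the last assertion of the theorem.

Put
$$
h_l=h(z_l/\lambda_l)=\operatorname{rank}o_l+\|w_l\|_F^2/\lambda_l^2,\qquad J(A)=\sum_{l=0}^K4^{-l}h_l .
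$$
By induction, $z_l=\Pi_l(A-\sum_{l'<l}o_{l'})\Pi'_l$. Equation (1) then gives $h_l\le h(\Pi_lA\Pi'_l/\lambda_l)+\sum_{l'<l}h_{l'}$. Multiplying by $4^{-l}$ and summing,
$$
J(A)\le\sum_l4^{-l}h(\Pi_lA\Pi'_l/\lambda_l)+\tfrac13J(A).
$$
Proposition 2(a) and (13) therefore yield
$$
b\,\mathbb EJ(\Delta)\le1152\rho(\tau).\tag{18}
$$

*The shared sketch.* In (17), $A-z_0$ is supported on entries with $\pi_{ij}=1$. The term with index $l$ is supported on entries of level $l$ and has Frobenius norm at most $\|w_l\|_F$. The sampling variance of $\mathcal L(y(A))$ is thus at most
$$
\sum_l4^{l+1}\lambda_l^2h_l=4\tau^2J(A).
$$
Given $Z$, this variance is a quadratic form in the input of $\mathcal L$, and the matrices $y(\tilde\Delta_i)$ are independent and symmetric. The cross terms vanish in expectation. Hence the expected sampling variance of $\mathcal L(\sum_iy(\tilde\Delta_i))$ is at most $4\tau^2b\,\mathbb EJ(\Delta)$.

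*The separate compressions.* Let
$$
f(A)=\sum_j\min\{s_j(A)/\tau,1\}=\min_B\{\operatorname{rank}B+\|A-B\|_*/\tau\}.
$$
The second expression shows that $f$ is subadditive. The matrix $\mathcal S(A)$ has mean $A$, expected rank $f(A)$, and variance at most $\tau^2f(A)$. For $l\ge1$, the singular values of $o_l$ are at most $\lambda_{l-1}$. Thus $f(o_l)\le4^{1-l}h_l$, and this bound also holds for $l=0$. It follows that $f(A-y(A))\le4J(A)$. Also $\mathbb Ef(G^0)=\rho(\tau)$.

Given the pilot and the fresh examples, the sampling errors of $\mathcal L,\mathcal S_0,\dots,\mathcal S_b$ are independent and centered, and (5) has mean $G^0+\sum_i\tilde\Delta_i=G$. Adding ranks and variances and using (18), we obtain a universal $C_1\ge1$ with
$$
\mathbb E\operatorname{rank}\hat G\le C_1\rho(\tau)+1,\qquad\mathbb E\|\hat G-G\|_F^2\le C_1\tau^2\rho(\tau).
$$
Choose $\tau=\theta\sqrt{\eta/r}$ with $\theta=1/(2C_1)$. The bounds (11) hold for every $\theta\in(0,1]$ and give the result. $\square$

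**Proof of Theorem 6.** The $\alpha_i$ and the $\beta_j$ are singular values of concatenations of $G_1,G_2,G_3$. Hence $\mathbb E\sum_i\alpha_i\le3\nu$ and $\mathbb E\sum_j\beta_j\le3\nu$, which gives the rank bound.

Define the possibly infinite seminorm
$$
\|A\|_w^2=\sum_{i,j}\frac{(u_i^\top Av_j)^2}{\alpha_i+\beta_j}=\frac2\pi\int_0^\infty\lambda^2\operatorname{tr}\big[A^\top(\lambda^2I+S_L)^{-1}A(\lambda^2I+S_R)^{-1}\big]\,d\lambda,\tag{19}
$$
with $0/0=0$. The integral can only increase when $S_L,S_R$ are replaced by smaller positive semidefinite matrices. Since $(1-p)(1-q)\le1/(1+p+q)$ on $[0,1]^2$, we have $1/\pi_{ij}-1\le\tau/(\alpha_i+\beta_j)$. It therefore suffices to prove $\mathbb E\|G\|_w^2\le3.65\nu$. This bound also shows that entries with $\pi_{ij}=0$ vanish almost surely, which gives unbiasedness.

Put
$$
M=\frac{G_1+G_2+G_3}3,\qquad \Gamma_1=\frac{G_1-G_2}{\sqrt2},\qquad \Gamma_2=\frac{G_1+G_2-2G_3}{\sqrt6},\qquad H=\frac{\Gamma_1+\mathrm i\,\Gamma_2}{\sqrt2}.
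$$
The matrices $M,\Gamma_1,\Gamma_2$ are independent, and $\Gamma_1,\Gamma_2$ have the law of $G-g$. Moreover, $S_L=3MM^\top+HH^*+\bar H\bar H^*$, and similarly for $S_R$. Replacing $(S_L,S_R)$ in (19) by $(3MM^\top,3M^\top M)$ gives
$$
\mathbb E\|M\|_w^2\le\frac{\mathbb E\|M\|_*}{2\sqrt3}\le\frac\nu{2\sqrt3}.
$$

Write $G-g=\sum_l\gamma_lA_l$ with fixed real matrices $A_l$ and independent standard real Gaussians $\gamma_l$. Then $H$ has the law of $\sum_lz_lA_l$, where the $z_l$ are independent standard complex Gaussians. Direct differentiation gives
$$
\partial_{\bar z_l}(Y_HH^*)=Y_HA_l^\top(I-HY_HH^*)=Y_HA_l^\top X_H .
$$
Gaussian integration by parts, $\mathbb E[z_l\phi]=\mathbb E[\partial_{\bar z_l}\phi]$, now yields
$$
\mathbb E\,d(H)=\sum_l\mathbb E\big[z_l\operatorname{tr}(Y_HH^*A_l)\big]=\sum_l\mathbb E\operatorname{tr}\big(A_l^\top X_HA_lY_H\big).\tag{20}
$$

The matrix $G-M$ is centered, independent of $H$, and has $4/3$ times the covariance of $G$. Replace $(S_L,S_R)$ in (19) by $(HH^*,H^*H)$ and apply (20) to $H/\lambda$. This gives
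$$
\mathbb E\|G-M\|_w^2\le\frac43\cdot\frac2\pi\int_0^\infty\mathbb E\,d(H/\lambda)\,d\lambda=\frac43\,\mathbb E\|H\|_*\le\frac{4\sqrt2}3\,\nu .
$$
The last step uses $\mathbb E\|G-g\|_*\le\nu$, which follows from symmetry and convexity. By Minkowski's inequality,
$$
\mathbb E\|G\|_w^2\le\Big[(2\sqrt3)^{-1/2}+(4\sqrt2/3)^{1/2}\Big]^2\nu\le3.65\,\nu.\qquad\square
$$
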